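# Sharp Sample Thresholds for Strong Convergence of the Online Gradient Method with a Penalty Term and Inputs in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract** *For a network with $N$ input nodes and one output node, the online gradient method with a penalty term and harmonic learning rates is known to drive the gradient to zero. We ask when the weights converge as well, given $J$ examples in general position that are reordered arbitrarily in each cycle. Under the usual boundedness assumption on the loss, they converge if $J\le N+1$ and the transfer function is $C^2$, and if $J\le N+2$ and it is $C^\infty$. The first bound is sharp for every $N\ge5$, even in the class $C^{N-2}$. The second is sharp for every $N\ge12$. The counterexamples use specially constructed sigmoids and linearly separable data. Their weights fail to converge from an open set of initial values, for every ordering and every sufficiently small initial learning rate.*

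**Key words** *Online gradient method, Penalty term, Strong convergence, Counterexample, Ridge function, Duality.*

**AMS subject classifications** 68T07, 90C26

## 1 Introduction

A training algorithm is called weakly convergent if the gradient of the error tends to zero, and strongly convergent if the weights have a limit. Building on [2], Shao, Wu and Li [1] established weak convergence of the online gradient method with a penalty term and stochastically ordered inputs (POGM-S).

Strong convergence of such methods was later obtained under extra hypotheses on the error function or its stationary set [3,4]. The closest result is that of Li, Milzarek and Qiu [5], who assume a Kurdyka–Łojasiewicz inequality. This covers analytic transfer functions; see also [6]. Linearly independent examples were studied in [7], with a constant learning rate and no penalty. On the negative side, gradient trajectories of a general smooth function need not converge [8,9]. Those examples are not network error functions, and they do not show what role the training set plays.

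We show that, for inputs in general position, the deciding quantity is the excess of the number $J$ of examples over the dimension $N$.

| Transfer function | Strong convergence is guaranteed for | The bound is sharp for |
|---|---|---|
| $C^k$, $2\le k<\infty$ | $J\le N+1$ | $N\ge\max\{5,k+2\}$ |
| $C^\infty$ | $J\le N+2$ | $N\ge12$ |
| analytic | all $J$, by [5] | |

The convergence statements hold for every $N$ and assume nothing about the stationary set. We do not determine the thresholds in the remaining low dimensions, or without general position. The main idea is to pass to a dual sum of ridge functions, which has only $J-N$ variables.

We use the network of [1]. Given examples $\{\xi^i,O^i\}_{i=1}^J\subset\mathbb R^N\times\mathbb R$, a transfer function $\sigma$ and $\lambda>0$, the error is

$$E(\omega)=\sum_{i=1}^Jg_i(\omega\cdot\xi^i),\qquad g_i(t)=f_i(t)+\frac\lambda2t^2,\qquad f_i(t)=\frac12\big(O^i-\sigma(t)\big)^2.\tag{1.1}$$

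Let $\pi_n$ be any permutation of $\{1,\dots,J\}$. In cycle $n=0,1,\dots$, POGM-S performs

$$\omega^{nJ+i}=\omega^{nJ+i-1}-\eta_n\,g'_{\pi_n(i)}\big(\omega^{nJ+i-1}\cdot\xi^{\pi_n(i)}\big)\,\xi^{\pi_n(i)},\qquad i=1,\dots,J,\tag{1.2}$$

where $1/\eta_n=1/\eta_0+\beta n$ and $\eta_0,\beta>0$. Our results hold for every sequence of permutations, and hence for every realization of a stochastic order. The inputs are *in general position* if any $\min\{J,N\}$ of them are linearly independent. We keep the assumption of [1], with the second derivative taken to be continuous.

**Assumption 1** $\sigma\in C^2(\mathbb R)$, and all $f_i,f_i',f_i''$ are bounded.

Section 2 collects the lemmas. Section 3 proves the convergence and divergence theorems, and Section 4 constructs the two functions needed for the latter. Norms are Euclidean, and $C,c$ denote positive constants that may change from line to line.

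## 2 Preliminary lemmas

The component of the weight orthogonal to all inputs never changes and does not affect $E$. We therefore assume that the inputs span $\mathbb R^N$. Put $w_n=\omega^{nJ}$, and let $\Omega$ be the set of limit points of $\{w_n\}$.

The first lemma is standard (cf. [1,5]). We prove it so as not to depend on the monotonicity theorem of [1].

**Lemma 1** The weights are bounded, $\omega^{nJ+i}-w_n=O(\eta_n)$ for $1\le i\le J$, and for large $n$

$$w_{n+1}=w_n-\eta_n\nabla E(w_n)+e_n,\qquad\|e_n\|\le C\eta_n^2,\tag{2.1}$$

$$E(w_{n+1})\le E(w_n)-\tfrac12\eta_n\|\nabla E(w_n)\|^2+C_0\eta_n^3.\tag{2.2}$$

Moreover, $\sum\eta_n\|\nabla E(w_n)\|^2<\infty$, and $E(w_n)$ has a limit $E_\infty$. The set $\Omega$ is compact and connected, and on it $\nabla E=0$ and $E=E_\infty$.

**Proof** Each $g_i'$ is Lipschitz. Hence $\|\omega^{nJ+i}-w_n\|\le C\eta_n(1+\|w_n\|)$ and

$$\|e_n\|\le C\eta_n^2(1+\|w_n\|),\tag{2.3}$$

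where $C$ is independent of the permutations and is uniform for $\eta_0\le1$. Once $1/\eta_n$ exceeds the Lipschitz constant of $\nabla E$, Taylor's formula gives

$$E(w_{n+1})\le E(w_n)-\tfrac12\eta_n\|\nabla E(w_n)\|^2+\|e_n\|^2/(2\eta_n).$$

The penalty gives $\|w\|^2\le CE(w)$. Thus $1+E(w_{n+1})\le(1+C\eta_n^3)(1+E(w_n))$. Boundedness, (2.1), (2.2), the summability and the existence of $E_\infty$ follow.

The numbers $a_n=\|\nabla E(w_n)\|$ satisfy $\sum a_n^2/n<\infty$ and $|a_{n+1}-a_n|\le C/n$. These two properties imply $a_n\to0$ [1, Lemma 2]. Finally, a bounded sequence whose steps tend to zero has a connected limit set. ∎

Thus strong convergence means that $\Omega$ is a point. By a *continuum* we mean a compact connected set with more than one point. We use the following fact [10, Corollary 5.5]:

**(B)** Every neighbourhood of a point of a continuum contains a subcontinuum.

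The next lemma is a relative of the perceptron cycling theorem [11] and of the boundedness of successive projections onto hyperplanes [12].

**Lemma 2** Let $x_{n+1}=x_n+\sum_ic_{n,i}\xi^i$ for $0\le n<L$. Suppose that $|c_{n,i}|\le\varepsilon$, and that $|x_n\cdot\xi^i|\le\varepsilon$ whenever $c_{n,i}\ne0$. Then $\|x_L-x_0\|\le C\varepsilon$, where $C$ depends only on the inputs.

**Proof** Say that step $n$ uses $i$ if $c_{n,i}\neq0$. We induct on the size of the set $I$ of all used indices. The case $I=\emptyset$ is trivial.

Let $n$ be minimal such that steps $0,\dots,n$ use all of $I$. By induction, $\|x_l-x_0\|\le C\varepsilon$ for $l\le n$. Each $i\in I$ satisfies $|x_l\cdot\xi^i|\le\varepsilon$ for some such $l$, so $|x_0\cdot\xi^i|\le C\varepsilon$.

Likewise, the shortest final block of steps that uses all of $I$ consists of one step followed by a block using fewer indices. Hence $|x_L\cdot\xi^i|\le C\varepsilon$ for $i\in I$. Since $x_L-x_0\in\operatorname{span}\{\xi^i:i\in I\}$, the claim follows. ∎

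Part (1) below is the Łojasiewicz argument as adapted to reshuffling in [5]. Part (2) is a discrete form of the one-dimensional kernel criterion [13].

**Lemma 3** The weights converge if some $p\in\Omega$ has one of the following properties:

(1) $|E-E_\infty|^\alpha\le C\|\nabla E\|$ near $p$, for some $\alpha\in[\frac12,1)$;

(2) $\dim\ker\nabla^2E(p)\le1$.

**Proof** (1) Put $a_n=\|\nabla E(w_n)\|$ and $L_n=E(w_n)-E_\infty+(C_0+1)\sum_{l\ge n}\eta_l^3$. For large $n$, (2.2) gives $L_n-L_{n+1}\ge\frac14\eta_n(a_n+\eta_n)^2$, so $L_n$ decreases to $0$.

Since $\sum_{l\ge n}\eta_l^3\le C\eta_n^2$, we have $L_n^\alpha\le C(a_n+\eta_n)$ whenever $w_n$ is near $p$. For such $n$, concavity yields

$$L_n^{1-\alpha}-L_{n+1}^{1-\alpha}\ge c\,\eta_n(a_n+\eta_n)\ge c\,\|w_{n+1}-w_n\|.$$

Start at an index where $\|w_n-p\|$ and $L_n$ are small. Summation shows that the sequence never leaves the neighbourhood and has finite length.

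(2) Choose linear coordinates $(x,v)\in\mathbb R\times\mathbb R^{N-1}$ with $E_{vv}(p)$ invertible. Near $p$, the equation $E_v=0$ defines a $C^1$ curve $v=h(x)$, which contains the nearby part of $\Omega$. If $\Omega\ne\{p\}$, then by (B) a subarc close to $p$ lies in $\Omega$. Near an interior point of this subarc,

$$|E-E_\infty|\le C\|v-h(x)\|^2\le C\|E_v\|^2,$$

so (1) applies. ∎

**Lemma 4** Suppose that near some $p\in\Omega$ there are $C^\infty$ coordinates $(x,y,v)\in\mathbb R\times\mathbb R\times\mathbb R^{N-2}$, centred at $p$, in which $E=h(y)+Q(v)$. Here $h$ is smooth and $Q$ is a nondegenerate quadratic form. Then the weights converge.

**Proof** Let $M$ be the surface $v=0$, and let $\Pi$ be the nearest-point projection onto $M$. Choose a smooth function $\tilde x$ on $M$ near $p$, with $\tilde x(p)=0$ and $d\tilde x\ne0$, that is constant along the gradient lines of $y|_M$. Put $X=\tilde x\circ\Pi$ and $Y=y\circ\Pi$.

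On $M$, the vectors $\nabla X,\nabla Y$ are orthogonal to every $\nabla v_l$, and $\nabla X\perp\nabla y$. Also, $\|\nabla E\|$ is comparable to $|h'(y)|+\|v\|$. Hence

$$|\nabla X\cdot\nabla E|\le C\|\nabla E\|^2,\qquad\text{and}\qquad|\nabla Y\cdot\nabla E|\le C\|\nabla E\|^2\ \text{ where }h'(y)=0.$$

By (2.1), the increments of $X$ along the iterates in this chart are $O(\eta_n\|\nabla E(w_n)\|^2+\eta_n^2)$, which is summable. The same holds for $Y$ where $h'=0$. Furthermore, $v\to0$ along these iterates.

Suppose $\Omega\neq\{p\}$. Take a small box $|X|,|y|,\|v\|\le\rho$ that does not contain $\Omega$. There are infinitely many excursions that start ever closer to $p$ and leave the box. Along them $X$ and $v$ are $o(1)$, so we may assume that infinitely many leave through $y=\rho$.

Every value in $[0,\rho]$ is then the $y$-coordinate of a point of $\Omega$, so $h'=0$ on $[0,\rho]$. During the last passage of an excursion from $y=\rho/2$ to $y=\rho$, the function $Y$ therefore changes by $o(1)$. This contradicts $Y-y=O(\|v\|)$. ∎

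We now introduce the duality. Let $\Xi$ be the $J\times N$ matrix with rows $\xi^i$, and let $d=J-N$. Let $B$ be a $J\times d$ matrix whose columns form a basis of $\ker\Xi^T$. Its rows $b_1,\dots,b_J\in\mathbb R^d$ are the classical Gale dual of the inputs. A linear relation among $N$ inputs is a vector $B\phi$ that vanishes at the other $d$ indices. So general position means that any $d$ of the $b_i$ are independent.

Where $g_i''\ne0$, the Legendre transform $h_i$ is defined by $h_i(g_i'(t))=tg_i'(t)-g_i(t)$, and $h_i'=(g_i')^{-1}$. The next lemma combines this transform with the proof of Morse's lemma. It uses only the form $E=\sum g_i(\omega\cdot\xi^i)$.

**Lemma 5** Let $\nu_1,\dots,\nu_J\ne0$ satisfy

$$\sum_i\nu_ib_ib_i^T=0.\tag{2.4}$$

In each of the two cases below there are coordinates $T(\omega)=(\phi,v)\in\mathbb R^d\times\mathbb R^{N-d}$ in which

$$E=-\sum_ih_i(b_i\cdot\phi)+Q(v).\tag{2.5}$$

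Here $Q$ is a nondegenerate quadratic form, and $Q(v)=\|v\|^2$ if exactly $d$ of the $\nu_i$ are negative.

(1) The $g_i$ are $C^\infty$, $\nabla E(p)=0$ and $g_i''(p\cdot\xi^i)=1/\nu_i$. Then $T$ is a $C^\infty$ chart near $p$.

(2) The $g_i$ depend on a parameter $\varepsilon$ and tend to $t^2/(2\nu_i)$ in $C^3_{\rm loc}$ as $\varepsilon\to0$. Then, on any fixed ball, $T$ exists for small $\varepsilon$ and tends in $C^1$ to a linear isomorphism.

**Proof** Let $\Lambda=\operatorname{diag}(\nu_i)$, and consider the form $\sum\zeta_i^2/(2\nu_i)$ on $\mathbb R^J$. By (2.4), the subspace $\Lambda B\mathbb R^d$ is totally isotropic. Its orthogonal complement for this form is $\ker B^T=\Xi\mathbb R^N$. The Witt decomposition therefore gives linear coordinates $(A\zeta,B^T\zeta,V\zeta)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{N-d}$ such that

$$\sum_i\frac{\zeta_i^2}{2\nu_i}=A\zeta\cdot B^T\zeta+Q(V\zeta),\qquad A\Lambda B=I,\qquad V\Lambda B=0.$$

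The first term has signature $(d,d)$, so $Q$ can be taken as stated.

For independent variables $\omega,\phi$, put $u_i=\omega\cdot\xi^i$, $\bar u_i=h_i'(b_i\cdot\phi)$ and

$$\zeta_i=(u_i-\bar u_i)\Big(2\nu_i\int_0^1(1-s)\,g_i''\big(\bar u_i+s(u_i-\bar u_i)\big)\,ds\Big)^{1/2}.$$

Taylor's formula reads $g_i(u_i)=(b_i\cdot\phi)u_i-h_i(b_i\cdot\phi)+\zeta_i^2/(2\nu_i)$. Summing and using $B^T\Xi=0$, we obtain

$$E(\omega)=-\sum_ih_i(b_i\cdot\phi)+A\zeta\cdot B^T\zeta+Q(V\zeta).$$

It remains to solve $A\zeta=0$ for $\phi=\phi(\omega)$ and to set $v=V\zeta$.

In case (1), define $\phi_0$ by $g_i'(p\cdot\xi^i)=b_i\cdot\phi_0$ for all $i$. At $(p,\phi_0)$ we have $\zeta=0$ and $d\zeta=\Xi\,d\omega-\Lambda B\,d\phi$. The implicit function theorem applies, and $DT(p)=(A\Xi,V\Xi)$ is invertible.

In case (2), $\zeta\to\Xi\omega-\Lambda B\phi$ in $C^1_{\rm loc}$. The equation becomes $\phi=A\Xi\omega+o(1)$, with an error that is small in $C^1$ on compact sets. The contraction principle solves it, and $T\to(A\Xi,V\Xi)$ in $C^1$. ∎

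## 3 Main results

Call $s(\omega)=\big(g_i'(\omega\cdot\xi^i)\big)_{i=1}^J$ the *error signal*, so that $\nabla E=\Xi^Ts$. The first theorem does not need general position.

**Theorem 6 (Signal theorem)** Under Assumption 1, the weights generated by (1.2) converge if and only if $s(w_n)$ converges. In particular, they converge whenever the inputs are linearly independent.

**Proof** Only the "if" part needs proof. Let $s(w_n)\to s^*$, so that $\Xi^Ts^*=0$. By (2.1),

$$w_{n+1}=w_n+\sum_ic_{n,i}\xi^i+e_n,\qquad c_{n,i}=-\eta_n\big(g_i'(w_n\cdot\xi^i)-s_i^*\big).$$

On the compact interval $I_i=\{\omega\cdot\xi^i:\omega\in\Omega\}$ we have $g_i'=s_i^*$. Thus $c_{n,i}\neq0$ only if $w_n\cdot\xi^i\notin I_i$.

Fix $p\in\Omega$. Choose a closed ball $K$ about $p$ on which each $\omega\cdot\xi^i$ avoids those endpoints of $I_i$ that differ from $p\cdot\xi^i$. Given a small $\varepsilon>0$, choose $n_0$ such that

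$$\|w_{n_0}-p\|,\quad\sum_{l\ge n_0}\|e_l\|,\quad|c_{n,i}|,\quad\operatorname{dist}(w_n\cdot\xi^i,I_i)$$

are all at most $\varepsilon$ for $n\ge n_0$.

If $w_n\in K$ and $c_{n,i}\ne0$, then $w_n\cdot\xi^i$ is within $\varepsilon$ of an endpoint of $I_i$, and this endpoint must be $p\cdot\xi^i$. So, up to the first exit from $K$, Lemma 2 applies to $x_n=w_n-p-\sum_{l=n_0}^{n-1}e_l$, with $C\varepsilon$ in place of $\varepsilon$. It gives $\|w_n-p\|\le C\varepsilon$, and hence no exit occurs. Since $\varepsilon$ is arbitrary, $w_n\to p$.

For independent inputs, $\nabla E(w_n)\to0$ implies $s(w_n)\to0$. ∎

**Theorem 7 (Strong convergence theorem)** Let Assumption 1 hold, and let the inputs be in general position. Suppose that

(1) $J\le N+1$, or

(2) $J=N+2$ and $\sigma\in C^\infty$.

Then, for all $\omega^0,\eta_0,\beta$ and all permutations, the weights converge to a stationary point of $E$.

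**Proof** Suppose that they do not converge. By Theorem 6, $d\in\{1,2\}$ and $s$ is not constant on $\Omega$. On $\Omega$ we can write $s(\omega)=B\varphi(\omega)$, and $\varphi(\Omega)\subset\mathbb R^d$ is a continuum. Let

$$Z_i=\{g_i'(\omega\cdot\xi^i):\ \omega\in\Omega,\ g_i''(\omega\cdot\xi^i)=0\}.$$

These sets are compact, and they are null by Sard's theorem for $C^1$ functions of one variable.

For $p\in\Omega$ write $D=\operatorname{diag}(g_i''(p\cdot\xi^i))$, so that $\nabla^2E(p)=\Xi^TD\Xi$. Each $w$ in the kernel of the Hessian determines a vector $q\in\mathbb R^d$ by

$$D\Xi w=Bq.\tag{3.1}$$

If $D$ has at most one zero diagonal entry, the map $w\mapsto q$ is injective. Indeed, $q=0$ makes $w$ orthogonal to at least $J-1\ge N$ inputs.

Let $d=1$. Then $\varphi(\Omega)$ is an interval and all $b_i\ne0$. So some $p\in\Omega$ has $b_i\varphi(p)\notin Z_i$ for every $i$. There $D$ is invertible, and Lemma 3(2) gives a contradiction.

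Let $d=2$. We proceed in three steps.

*Step 1: passing to the dual.* The $b_i$ are pairwise independent. For $i\ne j$, the set $\{\phi:b_i\cdot\phi\in Z_i,\ b_j\cdot\phi\in Z_j\}$ is therefore compact and totally disconnected. Applying (B) once for each pair, we find a subcontinuum of $\varphi(\Omega)$ that avoids all these sets. Hence at some $p\in\Omega$ the matrix $D$ has at most one zero diagonal entry.

By Lemma 3(2) and injectivity, the kernel of $\nabla^2E(p)$ has dimension exactly two. So every $q\in\mathbb R^2$ occurs in (3.1). Since all $b_i\neq0$, the matrix $D$ is invertible, and $B^TD^{-1}Bq=B^T\Xi w=0$ for all $q$.

Lemma 5(1) now gives a chart near $p$ in which

$$E=E_\infty+F(\phi)+Q(v),\qquad F(\phi)=\sum_iF_i(b_i\cdot\phi),\qquad\phi\in\mathbb R^2,$$

with smooth $F_i$. The part $\Omega'$ of $\Omega$ in this chart lies in the plane $v=0$. Both $F$ and $\nabla F$ vanish on it.

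*Step 2: all derivatives of $F$ vanish on $\Omega'$.* Otherwise, let $m\ge2$ be the least order of vanishing of $F$ at a point of $\Omega'$. At such a point choose linear coordinates $(x,y)$ with $\partial_y^mF\ne0$. Nearby, $\Omega'$ lies on the smooth curve $y=h(x)$ defined by $\partial_y^{m-1}F=0$, and by (B) it contains a subarc.

Near an interior point of this subarc, Taylor's formula gives

$$|F|\le C|y-h(x)|^m,\qquad|F_y|\ge c|y-h(x)|^{m-1}.$$

Hence Lemma 3(1) applies with $\alpha=1-1/m$, a contradiction.

*Step 3: near some point, $F$ depends on one variable.* Take a continuum $K\subset\Omega'$. We use the usual annihilator of ridge functions [14], and differentiate $F$ once in the direction perpendicular to each $b_l$, $l\ne i$. The result is a nonzero multiple of $F_i^{(J-1)}(b_i\cdot\phi)$. By Step 2, $F_i$ is a polynomial on the interval $b_i\cdot K$.

Only finitely many points project to an endpoint of $b_i\cdot K$ for two different indices $i$. Choose any other point of $K$. Near it, $F=P+F_j(b_j\cdot\phi)$ for some index $j$ and some polynomial $P$.

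The derivative of $F$ perpendicular to $b_j$ is then a polynomial that vanishes to infinite order at this point, so it is zero. Thus $F$ is locally a function of $b_j\cdot\phi$ alone. Lemma 4 gives the final contradiction. ∎

**Remark** After Lemma 1, the proofs use only its conclusions and the ridge form of $E$. Parallel inputs may therefore be counted as one. The four inputs of the experiment in [1] lie on three lines in $\mathbb R^2$, so its weights converge for every $\sigma$ satisfying Assumption 1.

The next theorem shows that neither bound can be raised.

**Theorem 8 (Divergence theorem)** Let $\lambda>0$, and suppose that

(1) $N\ge5$, $J\ge N+2$ and $k=N-2$, or

(2) $N\ge12$, $J\ge N+3$ and $k=\infty$.

Then there exist

- $J$ inputs in general position in $\mathbb R^N$, with linearly separable labels $O^i\in\{0,1\}$;
- a function $\sigma\in C^k$ with $\sigma'>0$, equal to $1/(1+e^{-t})$ for large $|t|$;
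- a nonempty open set of initial weights,

with the following property. For every $\beta>0$ there is $\eta^*>0$ such that the weights fail to converge for every initial weight in this set, every $\eta_0\le\eta^*$ and every sequence of permutations.

Such a $\sigma$ satisfies Assumption 1. So the weights are bounded and the gradient tends to zero.

The proof uses two definitions. Vectors $b_1,\dots,b_{N+d}\in\mathbb R^d$ are *admissible* if any $d$ of them are independent and (2.4) holds with $N$ positive and $d$ negative coefficients.

Fix $\theta=10^{-4}$. For a function $F$ on $\mathbb R^d$, put $\mathcal F(w)=\varepsilon F(\phi)+\|v\|^2$, where $w=(\phi,v)\in\mathbb R^N$. Consider piecewise $C^1$ curves satisfying

$$\|\dot w+\nabla\mathcal F(w)\|\le\theta\|\nabla\mathcal F(w)\|+\delta e^{-\tau t}.\tag{3.2}$$

We call $F$ *wandering* if, for every small $\varepsilon>0$, there is a nonempty open set $U$ with the following property. For each $\tau>0$ there is $\delta>0$ such that every curve (3.2) starting in $U$ stays in $\|w\|<3$ while it is defined, and has no limit if it is defined for all $t\ge0$.

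**Proof of Theorem 8** Take $d=2$ in case (1) and $d=3$ in case (2). Lemmas 9 and 10 below provide admissible vectors and a wandering function $F=\sum_{i\le N+d}F_i(b_i\cdot\phi)$ with $F_i\in C^k$. Note that $k\ge3$. We cut off the $F_i$ to have compact support, without changing $F$ on $\|\phi\|\le6$.

*The error function.* For small $\varepsilon$, the function $h_i(t)=\nu_it^2/2-\varepsilon F_i(t)$ has a Legendre transform $G_i\in C^k(\mathbb R)$. As $\varepsilon\to0$, $G_i\to t^2/(2\nu_i)$ in $C^3_{\rm loc}$.

Let $\hat\xi^1,\dots,\hat\xi^{N+d}$ be the rows of a matrix whose columns form a basis of $\ker B^T$. They are in general position. Choose the basis so that the limiting isomorphism in Lemma 5(2) is the identity. On $\|w\|\le5$ we then have

$$H(w):=\sum_iG_i(w\cdot\hat\xi^i)=\mathcal F(T(w)).$$

Fix $\varepsilon$ so small that $\|T(w)-w\|<\frac12$ and $\|DT\,DT^T-I\|\le\theta$ on this ball. If $J>N+d$, add further vectors $\hat\xi^i$ in general position, with $G_i=0$.

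*The sigmoid.* Choose $\omega^*$ so that the numbers $t_i=\omega^*\cdot\hat\xi^i$ are distinct and nonzero. Scale it up until the intervals $I_i=\{t_i+w\cdot\hat\xi^i:\|w\|\le5\}$ are disjoint and avoid $0$. Let $O^i=1$ if $t_i>0$, and $O^i=0$ otherwise. Put $\xi^i=\rho\hat\xi^i$ and $\sigma_i=1/(1+e^{-t_i})$.

For small $\rho>0$, define $\sigma$ on $\rho I_i$ as the solution near $\sigma_i$ of

$$\tfrac12\big(O^i-\sigma(t)\big)^2=\tfrac12(O^i-\sigma_i)^2-\tfrac\lambda2t^2+\rho^3G_i(t/\rho-t_i).$$

Then $\sigma=\sigma_i+O(\rho^2)$ and $(O^i-\sigma)\sigma'=\lambda t+O(\rho^2)$. Since $|t|\ge c\rho$ and $O^i-\sigma$ has the sign of $t$, we get $\sigma'>0$. The pieces are correctly ordered, so they extend to a function $\sigma$ of the required kind. By construction,

$$E(\omega^*+w)=\text{const}+\rho^3H(w)\qquad(\|w\|\le5).$$

*The iterates.* Start in the nonempty open set $\omega^*+T^{-1}(U)$. Let $\bar w(t)$ interpolate the points $w_n-\omega^*$ linearly at the times $\rho^3\sum_{l<n}\eta_l$.

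If $\beta\eta_0\le1$, then $\eta_n/2\le\eta_{n+1}\le\eta_ne^{-\beta\eta_n/2}$. So on the $n$-th time interval $\eta_n\le2\eta_0e^{-\tau t}$, where $\tau=\beta/(2\rho^3)$. By (2.3), as long as $\|\bar w\|\le4$,

$$\|\dot{\bar w}+\nabla H(\bar w)\|\le C\eta_0e^{-\tau t}.$$

For small $\eta_0$, the curve $T(\bar w)$ therefore satisfies (3.2). It stays in the ball of radius $3$, so $\|\bar w\|$ never reaches $4$. Hence $T(\bar w)$ is defined for all times and has no limit, and the weights do not converge. ∎

## 4 Two wandering functions

Throughout this section, $n(t)=\delta e^{-\tau t}$.

In the first example, the coordinate $z$ is forced down to $0$ through a sequence of barriers. They open alternately near $x=1$ and near $x=2$.

**Lemma 9** For $N\ge12$ there are admissible vectors $b_1,\dots,b_{N+3}\in\mathbb R^3$ and functions $F_i\in C^\infty$ such that $F=\sum F_i(b_i\cdot\phi)$ is wandering.

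**Proof** *Construction.* Fix smooth functions $\chi_0,\chi_1,\chi_2:\mathbb R\to[0,1]$ as follows:

- $\chi_0$ is nondecreasing, equals $0$ for $t\le0.01$ and equals $1$ for $t\ge0.1$;
- $\chi_1$ is supported in $[0.99,1.01]$, and $\chi_1(1)=1$;
- $\chi_2$ is supported in $[0.9,1.1]$ and equals $1$ on $[0.95,1.05]$.

For $j\ge1$ let $z_j=10^{-4j}$ and $\mu_j=1/j!$. With $\Phi_1(0)=\Phi_2(0)=0$, define

$$\begin{aligned}
\mu(t)&=\sum_j(\mu_j-\mu_{j+1})\chi_0(t/z_j),\qquad\kappa(t)=t^2\mu(t),\\
\Phi_1'(t)&=\mu(t)+\sum_j\mu_j\big[8\chi_2(t/z_j)-4\chi_1(t/(10z_j))\big],\\
\Phi_2'(t)&=\mu(t)+\sum_j\mu_j\big[8\chi_2(t/(5z_j))-4\chi_1(t/z_j)\big].
\end{aligned}$$

Since $\sum\mu_jz_j^{-l}<\infty$ for every $l$, these functions are smooth and vanish to infinite order at $0$. We have $\mu=\mu_j$ on $[z_j/10,100z_j]$. For small $t>0$,

$$t\mu'(t)+\mu(3t)\le C|\log t|\,\mu(t).\tag{4.1}$$

The negative bumps in $\Phi_1'$ and $\Phi_2'$ have mass at most $0.8z_j\mu_j$ and $0.08z_j\mu_j$. They are preceded by positive mass at least $9z_j\mu_j$ and $0.8z_j\mu_j$, respectively. So $\Phi_1,\Phi_2>0$ on $(0,\infty)$.

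Let $\psi(x)=\kappa\big(\operatorname{dist}(x,[1,2])^{1/3}\big)$, which is smooth, and put

$$F(x,y,z)=(y-xz)^2+\psi(x)+\Phi_1(y)+\Phi_2(z).$$

*The vectors.* Let $b_1,b_2,b_3$ be the coordinate vectors. For an open dense set of choices of the other $N\ge12$ vectors, any three $b_i$ are independent and the powers $(b_i\cdot\phi)^4$ span the $15$-dimensional space of quartic forms. By differentiation, the lower powers span the forms of lower degree. So $F$ has the required ridge form.

Also require that the matrices $b_ib_i^T$, $i\le N$, span the symmetric matrices, and that $\sum_{i>N}b_ib_i^T$ be a strictly positive combination of them. This is an open condition. It can be met by taking the last three vectors to be the columns of $(\sum_{i\le N}b_ib_i^T)^{1/2}$. Hence an admissible choice exists.

*An invariant region.* Write $\mathcal F=\varepsilon(S+\Phi)$, where

$$S=(y-xz)^2+\psi(x)+\|v\|^2/\varepsilon,\qquad\Phi=\Phi_1(y)+\Phi_2(z).$$

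Constants may now depend on $\varepsilon$. For small $z^*$ let $\mathcal T=\{0<z\le z^*,\ S\le\kappa(z)\}$, and abbreviate $\mu=\mu(z)$. On $\mathcal T$,

$$\operatorname{dist}(x,[1,2])\le z^3,\qquad|y/z-x|\le\sqrt\mu,\qquad\|\nabla\Phi\|+\kappa'(z)\le C|\log z|\,\mu.\tag{4.2}$$

Where $S=\kappa(z)$, we claim that $\|\nabla S\|\ge c\mu/z$. If $\psi\ge\kappa/2$, then $|\psi'|\ge2\psi/(3z^3)\ge\mu/(3z)$, and $\psi'=S_x+zS_y$. Otherwise $\|(S_y,S_v)\|\ge c\sqrt\kappa\ge\mu/z$. This proves the claim. Together with (3.2) and (4.2), it shows that $S-\kappa(z)$ strictly decreases at such points, provided that $n(t)\le\mu$.

Let $U$ be a small ball with closure in the interior of $\mathcal T$, on which $\mathcal F<\frac\varepsilon2\Phi_2(z^*)$. Since $S$ is smooth and nonnegative, $\|\nabla S\|\le C\sqrt S$. So, while the curve is in $\mathcal T$ and $n\le\mu$, we have $\|\dot w\|\le Cz\sqrt\mu$. By (4.1),

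$$\Big|\frac d{dt}\mu^{-1/4}\Big|\le C|\log z|\,\mu^{1/4}\le C.$$

Thus $\mu\ge c(1+t)^{-4}$. In particular $z$ stays positive, and $n\le\mu/2$ if $\delta$ is small.

Finally, (3.2) gives

$$\frac d{dt}\mathcal F\le-\tfrac12\|\nabla\mathcal F\|^2+n^2.\tag{4.3}$$

For small $\delta$ this keeps $\mathcal F$ below $\varepsilon\Phi_2(z^*)$, so $z<z^*$. By continuity, the curve stays in $\mathcal T$, with $n\le\mu$.

*There is no stationary point in $\mathcal T$.* At such a point,

$$x\Phi_1'(y)+\Phi_2'(z)=0,\qquad\psi'(x)=-z\Phi_1'(y).$$

Suppose $\Phi_1'(y)>0$. Then $\Phi_2'(z)<0$, so $z/z_j\in[0.99,1.01]$ for some $j$. Also $\psi'<0$, so $x<1$. By (4.2), $\chi_2(y/z_j)=1$. Hence $x\Phi_1'+\Phi_2'\ge(9x-3)\mu_j>0$, which is impossible.

Suppose $\Phi_1'(y)\le0$. Then $y/z_j\in[9.9,10.1]$ for some $j$, and (4.2) gives $\Phi_2'(z)>0$. Hence $\Phi_1'(y)<0$, $\psi'>0$ and $x>2$. Now $\chi_2(z/(5z_j))=1$, so $x\Phi_1'+\Phi_2'\ge(9-3x)\mu_j>0$. This is again impossible.

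*The curve has no limit.* A limit would be stationary by (4.3). So we would have $z\to0$, with $x$ and $y/z$ tending to some $\bar x\in[1,2]$.

Put $Z_0=1$ if $\bar x\ge3/2$, and $Z_0=10/\bar x$ otherwise. Near $Z_0$, the derivative of

$$Z\mapsto\Phi(\bar xZz_j,Zz_j)/(z_j\mu_j)$$

is independent of $j$. At $Z_0$ it equals $\bar x-3$ or $1-3\bar x$, respectively, and so it is negative. Choose $Z_-<Z_0<Z_+$ such that it is negative on $[Z_-,Z_+]$.

Between the first times at which $z=Z_+z_j$ and $z=Z_-z_j$, the function $\Phi$ therefore increases by $(c+o(1))z_j\mu_j$. At both times $S=O(z_j^2\mu_j)$. But (4.3) and $n\le\mu$ allow $\mathcal F$ to increase by at most $\mu_j^2/(2\tau)=o(z_j\mu_j)$. This is a contradiction. ∎

In the second example, the curve winds around a segment, along channels that lie alternately above and below it.

**Lemma 10** For $N\ge5$ there are admissible vectors $b_1,\dots,b_{N+2}\in\mathbb R^2$ and functions $F_i\in C^{N-2}$ such that $F=\sum F_i(b_i\cdot\phi)$ is wandering.

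**Proof** *The vectors.* Take $b_i=(1,i)$ for $i\le N+1$, and $b_{N+2}=(0,1)$. The coefficients $1,-4,6,-4,1$ give a relation (2.4) among $b_1,\dots,b_5$. The matrices $b_ib_i^T$, $i=1,3,5$, form a basis of the symmetric matrices. So the relation can be perturbed to give all remaining vectors small positive coefficients, and the vectors are admissible.

*Construction.* Let $m\ge5$ be the largest odd integer not exceeding $N$. For a small $r_0>0$ put $r_{j+1}=r_j^3$ and $\gamma_j=r_j^{m-3/2}$. Below, $o(1)$ refers to $r_0\to0$, uniformly in $j$. We have $r_j^{m-1}=o(\gamma_j)$ and $\gamma_{j+1}=o(r_j^m)$.

Let $R$ be smooth, with $R=0$ on $(-\infty,0]$, $0\le R'\le1$, and $R'=1$ on $[1,\infty)$. Let $\Gamma$ be smooth, with $\Gamma=0$ on $(-\infty,1]$, $-1\le\Gamma'\le9$, and

$$\Gamma'\ge0\text{ on }[1,2],\quad\Gamma'=7\text{ on }[2,30],\quad\Gamma'\le7\text{ on }[1,31],\quad\Gamma'(31)=-1,\quad\Gamma'=9\text{ on }[32,\infty).$$

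For $j\ge1$ write $X=(x-1)/r_j$, $Y=y/r_j$ and

$$\ell_0=-(x+1+y)/r_j-2,\qquad\ell_1=X+Y-40,\qquad\ell_2=X+4Y-139.$$

Define

$$\Psi_j(x,y)=r_j\gamma_j\big[\Gamma(Y)+8R(\ell_0)-2R(\ell_1)+R(\ell_2)\big],$$

$$F(\phi)=P(\phi)+\sum_{j\ge1}\Psi_j\big((-1)^{j-1}\phi\big),\qquad P(x,y)=2|y|^m-xy^m.$$

Each of the four terms of $\Psi_j$ vanishes at the origin, and its derivatives of orders $1,\dots,m-1$ are $O(r_j^{1/2})$. So the series is a sum of $C^{m-1}$ functions of $y$, $x+y$ and $x+4y$. The form $xy^m$ is a combination of the powers $(b_i\cdot\phi)^{m+1}$, because there are at least $m+2$ directions. Since $m-1\ge N-2$, the function $F$ has the required form.

*The stages.* Put $a=\varepsilon\|\nabla F(\phi)\|$. Assume for the moment that

$$\|v\|\le a,\qquad n\le\theta a.\tag{4.4}$$

Then (3.2) gives $\|\dot w+\nabla\mathcal F\|\le4\theta a$.

In stage $j$ we use the coordinates $(x,y)=(-1)^{j-1}\phi$, which leave $P$ unchanged. The stage begins with

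$$-1-37r_{j-1}\le x\le-1-7r_{j-1},\qquad0\le Y\le1.\tag{4.5}$$

It will take place in the rectangle $[-1-38r_{j-1},1+38r_j]\times[0,32r_j]$.

The function $\Psi_i$ vanishes on $[-1-r_i,1+39r_i]\times[-r_i,r_i]$. Hence all terms of $F$ with $i<j$ vanish on this rectangle. There $-\nabla F=\gamma_j(W+o(1))$, where

$$W_1=8R'(\ell_0)+2R'(\ell_1)-R'(\ell_2),\qquad W_2=-\Gamma'(Y)+8R'(\ell_0)+2R'(\ell_1)-4R'(\ell_2).$$

So $(\dot x,\dot y)/(\varepsilon\gamma_j)$ is within $0.1$ of $W$. Note that $\ell_0+\ell_1<0$, and that $\ell_1\ge\ell_2+1$ on the rectangle. The stage has five phases.

(i) While $Y\le31$ and $\ell_0\ge1$, we have $W_1=8$ and $W_2\ge1$. The curve reaches $Y=31$ after $x$ has increased by $O(r_j)$. The condition $\ell_0\ge1$ persists because $r_j=o(r_{j-1})$.

(ii) Consider the channel $31\le Y\le32$, $x\ge-1-38r_{j-1}$, $\ell_2\le0$. We have $W_2\ge1$ on its bottom, $W_2\le-1$ on its top, and $W_1=8$ on its left end. Inside it, $W_1\ge0$, so

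$$-F_x\ge y^m-C\gamma_{j+1}\ge2\gamma_{j+1}.$$

Thus $F$ decreases at a rate bounded away from zero, and the curve must leave the channel. It can leave only through $\ell_2=0$, where $X\ge11$.

(iii) In the region $30\le Y\le32$, $X\ge11$, $\ell_2\le1$, we have $\ell_1\ge1$ and $W_1\ge1$. On $Y=32$ we have $W_2\le-7$, and on $\ell_2=1$ we have $W_1+4W_2\le-3$. So the curve leaves through $Y=30$, with $11\le X\le20$.

(iv) For $2\le Y\le30$ and $X\ge0$, we have $0\le W_1\le2$ and $W_2\le-5$. The curve reaches $Y=2$ with $10\le X\le34$.

(v) For $0\le Y\le2$ and $6\le X\le38$, the term with index $j+1$ is affine, and

$$-\nabla F=\gamma_j\big(0,-\Gamma'(Y)\big)+\big(y^m,-m(2-x)y^{m-1}\big)-8\gamma_{j+1}(1,1)+O(\gamma_{j+2}).$$

The first three vectors lie in the cone $\{(p,q):|p|\le-q\}$. Hence $\dot y\le-\varepsilon\gamma_{j+1}$ and $|\dot x|\le\frac32|\dot y|$. The curve reaches $Y=0$ with $7\le X\le37$. After the change of sign, this is (4.5) for stage $j+1$.

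*Verification of (4.4).* Let $U$ be defined by $\|v\|<a$ and the strict form of (4.5) for $j=1$.

In all five phases, $2\gamma_{j+1}\le\|\nabla F\|\le C\gamma_j$. Since $x$ changes by more than $2$, stage $j$ lasts at least $c/\gamma_j$. Choose $\delta\le\theta\varepsilon\gamma_2$ so small that

$$\delta e^{-\tau c/\gamma_j}\le\theta\varepsilon\gamma_j^9=\theta\varepsilon\gamma_{j+2}\qquad\text{for all }j.$$

Then $n\le\theta a/2$ in every stage.

If $\|v\|=a$, then $\frac d{dt}\|v\|\le-a$. On the other hand, $|\dot a|\le C\varepsilon\|\dot\phi\|\le C\varepsilon a<a$ for small $\varepsilon$. So neither inequality in (4.4) can fail.

The curve therefore stays in $\|w\|<3$. If it is defined for all times, it completes every stage, and its first coordinate passes between $-1$ and $1$ infinitely often. ∎

## References

1. Shao H M, Wu W, Li F. Convergence of online gradient method with a penalty term for feedforward neural networks with stochastic inputs. Numer. Math. J. Chinese Univ. (English Ser.), 2005, 14: 87–96
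2. Li Z X, Wu W, Tian Y L. Convergence of an online gradient method for feedforward neural networks with stochastic inputs. J. Comput. Appl. Math., 2004, 163: 165–176
3. Xu Z B, Zhang R, Jing W F. When does online BP training converge? IEEE Trans. Neural Networks, 2009, 20: 1529–1539
4. Wu W, Wang J, Cheng M S, Li Z X. Convergence analysis of online gradient method for BP neural networks. Neural Networks, 2011, 24: 91–98
5. Li X, Milzarek A, Qiu J. Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality. SIAM J. Optim., 2023, 33: 1092–1120
6. Dereich S, Kassing S. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385
7. Wu W, Xu Y S. Deterministic convergence of an online gradient method for neural networks. J. Comput. Appl. Math., 2002, 144: 335–347
8. Palis J, de Melo W. Geometric Theory of Dynamical Systems. Springer, 1982
9. Absil P-A, Mahony R, Andrews B. Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim., 2005, 16: 531–547
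10. Nadler S B. Continuum Theory: An Introduction. Marcel Dekker, 1992
11. Block H D, Levin S A. On the boundedness of an iterative procedure for solving a system of linear inequalities. Proc. Amer. Math. Soc., 1970, 26: 229–235
12. Aharoni R, Duchet P, Wajnryb B. Successive projections on hyperplanes. J. Math. Anal. Appl., 1984, 103: 134–138
13. Hale J K, Raugel G. Convergence in gradient-like systems with applications to PDE. Z. Angew. Math. Phys., 1992, 43: 63–124
14. Pinkus A. Ridge Functions. Cambridge University Press, 2015
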